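# Limits of Exact Gradient Reduction for Learning Lengthscales from Random High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The TERA method of Seung and Katzfuss replaces $m$ gradients in $d$ dimensions by $m^2$ directional derivatives without changing a Gaussian process (GP) prediction. It learns the kernel from the same reduced data. We show how much this loses when the kernel has $d$ unknown lengthscales. We take $n\to\infty$ uniform inputs on the sphere, fixed $m$, a smooth Gaussian scale-mixture kernel, and inverse squared lengthscales in a fixed interval with known mean. For Euclidean nearest-neighbor conditioning and $n\le d^{2-\varepsilon}$, the minimax squared error per parameter from the reduced data has order $\min\{1,d^3/n^2\}$. Function values alone attain this rate, whereas full gradients give $O(1/n+1/d)$. We then analyze TERA's likelihood for squared exponential and Matérn-5/2 kernels, with noisy function values and an isotropic truth outside a countable set of scales. In the same range of $n$, with high probability, every local maximizer puts almost all parameters at the endpoints of the interval. Its error tends to the largest possible value. Although the score is unbiased, local maximizers remain inconsistent up to $n=\exp(d^{1/10})$.

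## 1 Introduction

Gradient observations serve two purposes in a GP surrogate. They sharpen predictions under a given kernel, and they show how quickly the function varies along each coordinate. Automatic relevance determination (ARD) encodes this variation in one lengthscale per coordinate. Fitted lengthscales are used to rank inputs, select neighbors, and direct the search in Bayesian optimization (BO).

Seung and Katzfuss [1] prove that prediction needs only a small part of each gradient. Given the kernel, a prediction from $m$ inputs depends on their gradients through $m^2$ directional derivatives. Their method, TERA, multiplies these reduced conditionals into a Vecchia likelihood, and they prove that its score is unbiased. It is natural to ask whether these two results extend to learning. Do the reduced data retain the information about the kernel, and does the unbiased score give a consistent estimator?

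We answer both questions negatively for random inputs in high dimension. Throughout, the inputs are uniform on the sphere and $m$ is fixed. The conditioning sets are determined by Euclidean distances, which includes maximin ordering with nearest neighbors. The only unknowns are $d$ inverse squared lengthscales in a fixed interval, and their mean is given. Our contributions, as $n,d\to\infty$, are the following.

- **We find the minimax rate for reduced data.** For nearest-neighbor sets and $n\le d^{2-\varepsilon}$, it is $\min\{1,d^3/n^2\}$, the same as with no gradients. Small constant error therefore takes order $d^{3/2}$ inputs. With full gradients, a number of inputs independent of $d$ suffices.
- **We show that TERA's likelihood can attain the worst possible error.** Suppose also that the function values are noisy, the truth is isotropic, and an explicit nondegeneracy condition holds. Then every local maximizer has almost all coordinates on the parameter bounds. We verify the condition for the squared exponential (SE) and Matérn-5/2 kernels at all but countably many scales.
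- **We show that polynomially many samples do not restore consistency.** Under the same three conditions, inconsistency persists up to $n=\exp(d^{1/10})$, for every distance-based choice of ordering and conditioning sets.

## 2 Related Work

**Gradient reduction.** De Roos et al. [3] exploit the Kronecker-plus-low-rank form of gradient covariances. TERA [1] gives the exact reduction studied here. Its successor LITE [2] keeps two combinations of TERA's directions per gradient and quantifies the resulting prediction error. These guarantees concern a given kernel. Our lower bound concerns an unknown kernel, and it also covers LITE with the same conditioning sets.

**Lengthscale estimation.** Hvarfner et al. [4] scale lengthscale priors with the dimension, and Papenmeier et al. [5] study vanishing likelihood gradients. The closest work is by Tang et al. [6], who identify ARD directions that the function-value likelihood cannot see or informs only weakly. Qaqish et al. [7] obtain minimax rates for an SE kernel with one lengthscale. We give matching upper and lower bounds for a growing number of lengthscales and allow derivative data.

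**Composite likelihoods.** Stein et al. [8] justify Vecchia likelihoods through unbiased estimating equations. Such equations are known to fail in some strongly dependent models, as Cox and Reid [9] and Bachoc et al. [10] show for pairwise likelihoods. Our third result has a related cause, a random linear trend shared by all factors. Here the argument must control every stationary point of a high-dimensional, possibly nonconcave objective.

**Techniques.** Splitting a kernel into low-degree terms and a nearly diagonal remainder follows [11, 12]. Our function-value estimator is a U-statistic of the kind used by Kong and Valiant [13]. Our gradient estimator is a centered derivative-based sensitivity measure [14]. We also use Maurey's sampling argument and the net argument from Milman's proof of Dvoretzky's theorem.

## 3 Preliminaries

### 3.1 Observation Model

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere in $\mathbb R^d$. The function $f$ is an independent centered GP on $\mathbb R^d$ with covariance
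$$
\kappa\big((x-x')^\top\Lambda(x-x')\big),\qquad \kappa(r)=\int e^{-tr}\,\nu(dt),\qquad \Lambda=\operatorname{diag}(\lambda).
$$
Here $\nu$ is a probability measure on $(0,\infty)$ with finite second moment. Examples are the SE kernel $e^{-r/2}$ and the Matérn-5/2 kernel $(1+\sqrt{5r}+5r/3)e^{-\sqrt{5r}}$. This scaling keeps typical correlations of order one, as in the simulations of [1].

The observations are $y_a=f(x_a)+\epsilon_a$ and $g_a=\nabla f(x_a)+\epsilon_a^g$. The errors are independent, with laws $\mathcal N(0,\sigma_y^2)$ and $\mathcal N(0,\sigma_g^2\Lambda)$. This is the noise model for which [1] proves exactness. Either variance may be zero unless stated otherwise. We write $\tau=\sigma_g^2-2\kappa'(0)>0$, so that $\operatorname{Cov}(g_a)=\tau\Lambda$.

Fix $0<\lambda_-<\lambda_0<\lambda_+$. The parameter space and the error are
$$
\Theta=\Big\{\lambda\in[\lambda_-,\lambda_+]^d:\ \tfrac1d\textstyle\sum_j\lambda_j=\lambda_0\Big\},\qquad \operatorname{err}(\hat\lambda,\lambda)=\tfrac1d\|\hat\lambda-\lambda\|_2^2 .
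$$
All other parameters are known. Limits are taken as $d\to\infty$, with those parameters and $m\ge1$ fixed. Constants $c,C>0$ may depend on the fixed quantities. "With high probability" means with probability tending to one.

### 3.2 Conditioning Sets and Reduced Gradients

A *scheme* uses the pairwise Euclidean distances to choose an ordering of the inputs and, for the $i$th input, a set $c(i)$ of $\min\{m,i-1\}$ predecessors. It is a *nearest-neighbor scheme* if these are the nearest predecessors. The ordering is otherwise arbitrary.

Let $D_i$ have columns $x_a-x_i$ for $a\in c(i)$. The reduced gradient of [1] is $q_i=(D_i^\top g_a)_{a\in c(i)}$. The *reduced data* consist of all inputs, all function values, and all the $q_i$.

### 3.3 Conditional Vecchia Likelihood

TERA's objective is
$$
\mathcal L(\Lambda)=\sum_{i=1}^n\log p_\Lambda\big(y_i\mid y_{c(i)},q_i\big).
$$
This expression is defined for every positive definite $\Lambda$, and its $i$th term depends on $\Lambda$ only through $H_i=D_i^\top\Lambda D_i$ [1, Lemma 2].

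We call $\hat\lambda\in\Theta$ *stationary* if the partial derivatives of $\lambda\mapsto\mathcal L(\operatorname{diag}\lambda)$ at $\hat\lambda$ are equal on all coordinates with $\lambda_-<\hat\lambda_j<\lambda_+$. Every local or global maximizer over $\Theta$ is stationary.

## 4 Main Results

### 4.1 Minimax Error with Reduced Gradients

We begin with a bound that applies to any use of the reduced data, regardless of computational cost. Appendix A contains the proofs.

**Theorem 1 (Minimax rate).** *Fix $\varepsilon\in(0,1)$, and let $n\to\infty$ with $n\le d^{2-\varepsilon}$. For every nearest-neighbor scheme and all large $d$,*
$$
c\min\Big\{1,\frac{d^3}{n^2}\Big\}\ \le\ \inf_{\hat\lambda}\sup_{\lambda\in\Theta}\mathbb E_\lambda\operatorname{err}(\hat\lambda,\lambda)\ \le\ C\min\Big\{1,\frac{d^3}{n^2}\Big\},
$$
*where the infimum is over all estimators based on the reduced data. The upper bound is attained without gradients, by projecting onto $\Theta$ the vector with entries*
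$$
\frac{T_j}{4\lambda_0\kappa''(2\lambda_0)},\qquad T_j=\frac{d^3}{n(n-1)}\sum_{a\ne b}y_ay_b\,x_{aj}x_{bj}\sum_{k\ne j}x_{ak}x_{bk}.
$$

The exponent comes from the polynomial components of $f$. The linear component offers only one Gaussian draw per lengthscale. The quadratic component offers $d$ draws, but estimating their mean square takes $n\gg d^{3/2}$ inputs. Full gradients avoid this obstacle, because a difference of two gradients cancels the linear component.

**Proposition 1 (Full gradients).** *Let $n\ge2$ and $k=\lfloor n/2\rfloor$, and index the inputs in sampling order. The estimator*
$$
\hat\lambda_j=\frac{1}{2k\,(\tau+2\kappa'(2\lambda_0))}\sum_{a=1}^k(g_{2a,j}-g_{2a-1,j})^2
$$
*takes $O(nd)$ time and satisfies $\sup_{\lambda\in\Theta}\mathbb E_\lambda\operatorname{err}(\hat\lambda,\lambda)\le C(1/n+1/d)$.*

Thus the reduction multiplies the sample size needed for small constant error by order $d^{3/2}$. This exceeds the factor of order $d$ by which it shrinks the number of observations.

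### 4.2 Stationary Points of the Conditional Vecchia Likelihood

We now take the isotropic truth $\lambda=\lambda_0\mathbf 1$ with $\sigma_y^2>0$. Euclidean neighbors are then neighbors in the true metric.

The results require that certain constants of a single factor do not vanish. Consider a target $x_0$ and conditioning inputs $x_1,\dots,x_m$, all orthonormal. Let $S_*$ be the gradient of this log factor with respect to the symmetric matrix $\Lambda$, at $\lambda_0I$. Put $\beta=\nabla f(0)$ and $\zeta_a=(\epsilon_a^2/\sigma_y^2-1)/\sqrt2$, and define
$$
\alpha=\mathbb E[\beta^\top S_*\beta],\qquad \gamma_a=\mathbb E[\zeta_a\,x_a^\top S_*x_a]\quad(a=0,1).
$$
These numbers do not depend on $d$. The model is *nondegenerate* if $\alpha\ne0$, $\gamma_1\neq0$, and $\gamma_0+k\gamma_1\ne0$ for every integer $k\ge0$.

**Lemma 1 (Nondegeneracy).** *For the SE and Matérn-5/2 kernels, and any $m\ge1$, $\sigma_y^2>0$ and $\sigma_g^2\ge0$, the model is nondegenerate for all but countably many $\lambda_0>0$.*

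**Theorem 2 (Estimates on the bounds).** *Assume an isotropic truth, $\sigma_y^2>0$, and nondegeneracy. Use a nearest-neighbor scheme, and let $n\to\infty$ with $n\le d^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. For every $\theta\in(0,1)$, with high probability, every stationary point has at least $(1-\theta)d$ coordinates in $\{\lambda_-,\lambda_+\}$. Consequently, any choice of stationary point satisfies*
$$
\operatorname{err}(\hat\lambda,\lambda_0\mathbf 1)\ \longrightarrow\ (\lambda_+-\lambda_0)(\lambda_0-\lambda_-)\quad\text{in probability}.
$$
*No point of $\Theta$ has error larger than this limit.*

At $n\approx d^{7/4}$, for example, the gradient-free estimator of Theorem 1 has error $O(d^{-1/2})$. On the same isotropic function, maximizing TERA's likelihood reports asymptotically the most anisotropic kernel allowed.

**Theorem 3 (Inconsistency for large samples).** *Assume an isotropic truth, $\sigma_y^2>0$, and nondegeneracy. Use any scheme, and let $n\to\infty$ with $n\le\exp(d^{1/10})$. Then*
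$$
\lim_{t\downarrow0}\ \limsup_{d\to\infty}\ \mathbb P\big(\text{some stationary }\hat\lambda\text{ has }\operatorname{err}(\hat\lambda,\lambda_0\mathbf 1)\le t\big)=0 .
$$

Both proofs compare the score with the curvature. Apart from a few directions, crossing the whole of $\Theta$ has little effect on the score: the benchmark is order $n/d$ in $\ell_1$ norm. Observation noise gives the score a size of at least $\sqrt n$, which is larger when $n\ll d^2$. For larger $n$, the trend $\beta$ enters every factor and keeps the score at order $n/d$ or more. This contribution has mean zero over draws of $f$, in agreement with [1], but it does not average out within one draw.

### 4.3 Discussion and Limitations

These results do not conflict with the predictive accuracy reported in [1]. For a fixed pair of parameters in $\Theta$, the squared distances between random inputs differ by only $O(d^{-1/2})$. The lengthscales matter more when a direction is selected. After one observation with value zero and gradient $g$, for example, the posterior mean is maximized along $\Lambda^{-1}g$.

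Our constants depend on $m$. The theorems do not address $m^2$ comparable to $d$, which occurs in the experiments of [1], and we report no experiments. Adaptively chosen inputs and conditioning sets recomputed from fitted lengthscales are not covered. Theorems 2 and 3 concern the unpenalized objective on $\Theta$. They do not cover priors, early stopping, or joint fitting of the overall scale and noise levels.

## 5 Conclusions

For fixed $m$ and random spherical inputs, the prediction guarantee of exact gradient reduction does not extend to learning ARD lengthscales. In the range of Theorem 1, the reduced gradients improve the minimax error by at most a constant factor. Under the conditions of Theorem 3, score unbiasedness cannot be strengthened to consistency at any polynomial sample size. Proposition 1 gives an inexpensive alternative in this setting: estimate the lengthscales from the full gradients, and reduce the gradients afterward for prediction.

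# Appendix

## A Proofs for Section 4

### A.1 Standard Inequalities

- **(T1) Concentration [15, 16].** An $L$-Lipschitz function of a uniform unit vector, or of a Haar matrix in $SO(d)$ with the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$. For uniform $x$ and a fixed unit $u$, $\mathbb P(u^\top x>t)\le e^{-dt^2/2}$.
- **(T2) Gram matrices [17, Theorem 5.58].** The Gram matrix of $o(d)$ independent uniform unit vectors is $\succeq I/2$ with probability at least $1-2e^{-cd}$.
- **(T3) Slepian [18].** For a centered Gaussian vector $Z$ with unit variances, increasing the correlations does not decrease $\mathbb P(\max_a Z_a\le t)$.
- **(T4) Carbery–Wright [19].** A nonzero polynomial $P$ of degree at most $k$ in a standard Gaussian vector satisfies $\mathbb P\big(|P|\le t(\mathbb EP^2)^{1/2}\big)\le Ckt^{1/k}$.
- **(T5) Van Trees [20].** In a regular scalar model with Fisher information $J(\vartheta)$ and prior density $\delta^{-1}\cos^2(\pi\vartheta/2\delta)$ on $[-\delta,\delta]$, every estimator has Bayes squared error at least $1/(\pi^2/\delta^2+\mathbb EJ)$.

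### A.2 Geometry of the Conditioning Sets

In this subsection $n\to\infty$ and $\log n\le d^{1/10}$. Put $\mu=(6\log n/d)^{1/2}$. By (T1) and a union bound, with high probability,
$$
\max_{a\ne b}|x_a^\top x_b|\le\mu,\qquad \max_a\|x_a\|_4^4\le C/d. \tag{1}
$$
Write $\bar c(i)=c(i)\cup\{i\}$. The *load* of input $a$ is $w_a=\#\{i:a\in\bar c(i)\}$. Thus $w_a\ge1$ and $\|w\|_1\le(m+1)n$.

**Lemma 2 (Weighted inner products).** *With high probability, for $p\in\{2,4\}$ and all nonnegative vectors $w$,*
$$
\Phi_p(w):=\sum_{a,b}w_aw_b(x_a^\top x_b)^p\le C\big(\|w\|_1^2\,d^{-p/2}+\|w\|_2^2\big).
$$

*Proof.* Let $k=\lceil\log^4n\rceil$, so that $k\mu\to0$, and let $\psi(t)=\min\{|t|,\mu\}^p$. Fix disjoint index sets $A,B$ of size $k$. Condition on the inputs in $A$, and suppose that they satisfy (1).

Their Gram matrix has norm at most $1+k\mu\le2$. Hence $x\mapsto\sum_{a\in A}\psi(x_a^\top x)$ is $p\mu^{p-1}\sqrt{2k}$-Lipschitz, and its mean is at most $3kd^{-p/2}$. By (T1) and independence over $B$,
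$$
\mathbb P\Big(\sum_{a\in A,\,b\in B}\psi(x_a^\top x_b)>(3+K)k^2d^{-p/2}\Big)\le2\exp\Big(-\frac{cK^2k^2}{\log^{p-1}n}\Big)\le n^{-3k}
$$
for a large constant $K$. There are at most $n^{2k}$ pairs $A,B$. So, with high probability, the average of $(x_a^\top x_b)^p$ over every such $A\times B$ is at most $Cd^{-p/2}$.

Now normalize $\|w\|_1=1$, and draw $a_1,\dots,a_k,b_1,\dots,b_k$ independently from $w$. The off-diagonal part of $\Phi_p(w)$ is the expectation of
$$
k^{-2}\sum_{r,s}(x_{a_r}^\top x_{b_s})^p\,\mathbf 1\{a_r\ne b_s\}.
$$
This variable is always at most $\mu^p$. It is at most $Cd^{-p/2}$ unless two draws coincide, which has probability at most $2k^2\|w\|_2^2$. Since $k^2\mu^p\le1$ and the diagonal part of $\Phi_p(w)$ equals $\|w\|_2^2$, the bound follows. ∎

**Lemma 3 (Nearest-neighbor loads).** *If $n\le d^2$, then for each fixed $\chi>0$, with high probability, every nearest-neighbor scheme has $\|w\|_2^2\le n^{1+\chi}$.*

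*Proof.* Choose $\eta<\chi/3$ with $1/\eta$ an integer. For $l\in\{\eta,2\eta,\dots,1\}$, let the graph $G_l$ join $a$ and $b$ when $\sqrt d\,x_a^\top x_b>t_l:=\sqrt{2l\log n}$. Let $G_0$ be complete. Each degree in $G_l$ is binomial with mean at most $n^{1-l}$. By Chernoff's bound, all degrees are at most $n^{1-l+\eta}$ with high probability.

We next bound the independent sets of $G_l$ for $l>0$. Fix $s=\lceil n^{l+\eta}\rceil$ inputs satisfying (1), and write a new input as $\xi/\|\xi\|$ with $\xi$ standard Gaussian. Outside an event of probability $e^{-\sqrt d/2}$, we have $\|\xi\|\le\sqrt d+d^{1/4}$. Having no neighbor among the $s$ inputs then implies $\max_ax_a^\top\xi\le t_l+1$.

Apply (T3) with the comparison vector $\sqrt\mu Z_0+\sqrt{1-\mu}\,Z_a$, for independent standard normal variables $Z_0,\dots,Z_s$. The probability of having no neighbor is at most
$$
e^{-\sqrt d/2}+\mathbb P(\sqrt\mu Z_0<-1)+\mathbb P\Big(Z_1\le\frac{t_l+2}{\sqrt{1-\mu}}\Big)^s\le e^{-\sqrt d/2}+e^{-1/(2\mu)}+e^{-n^{\eta-o(1)}}\le n^{-3}.
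$$
A union bound, with total $n^{2s}n^{-3s}\to0$, shows that any two disjoint sets of size $s$ are joined by an edge. Thus $G_l$ has no independent set of size $2s$.

Under any ordering, the vertices with fewer than $m$ earlier neighbors in $G_l$ can be properly colored with $m$ colors, greedily in that order. Their number is therefore at most $2ms$.

Give factor $i$ the largest level $l$ for which all of $c(i)$ is adjacent to $i$ in $G_l$. If $l<1$, then $i$ has fewer than $m$ earlier neighbors in $G_{l+\eta}$, because $c(i)$ contains the nearest predecessors. So at most $Cn^{l+2\eta}$ factors have level $l$, and this is trivial for $l=1$.

The conditioning sets of these factors contribute to $w$ a vector with $\ell_1$ norm at most $Cn^{l+2\eta}$ and $\ell_\infty$ norm at most $n^{1-l+\eta}$. Its squared $\ell_2$ norm is at most $Cn^{1+3\eta}$. Adding the finitely many levels and the all-ones vector of targets proves the lemma. ∎

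### A.3 Proof of Theorem 1

**Lower bound.** By Lemma 3, $(m+1)\|w\|_2\le d^{1-\varepsilon/4}$ with high probability. Let $N(a)$ be the union of the sets $\bar c(i)$ containing $a$, so that $|N(a)|\le d^{1-\varepsilon/4}$. By (T2) and a union bound over all sets of at most this size, the inputs in each $N(a)$ have Gram matrix $\succeq I/2$ with high probability. It suffices to prove the bound conditionally on inputs for which these statements, (1), and Lemma 2 hold.

For $j\le d/2$, put $\lambda_{2j-1}=\lambda_0+\vartheta_j$ and $\lambda_{2j}=\lambda_0-\vartheta_j$. A leftover coordinate equals $\lambda_0$. The $\vartheta_j$ are independent with the prior in (T5), for a small constant $\delta\le\lambda_0/8$ such that $\lambda\in\Theta$.

*Step 1: enlarge the data.* Write $[u,v]=u^\top\Lambda v$, $s=[x,x]$, $s'=[x',x']$ and $\rho=[x,x']$. Away from the origin, the covariance is a sum of positive semidefinite kernels,
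$$
\kappa(s+s'-2\rho)=\sum_{k\ge0}\kappa_k(s+s')\rho^k,\qquad\kappa_k(r)=\int\frac{(2t)^k}{k!}e^{-tr}\nu(dt).
$$
For $k=0,1$, condition a process on $(0,\infty)$ with kernel $\kappa_k(s+s')$ on its value and derivative at $\lambda_0$. This gives
$$
\kappa_k(s+s')=p_k(s)^\top p_k(s')+\tilde\kappa_k(s,s').
$$
Here $p_k$ is smooth with values in $\mathbb R^2$. The kernel $\tilde\kappa_k$ is positive semidefinite and is a smooth multiple of $(s-\lambda_0)^2(s'-\lambda_0)^2$. We may therefore represent
$$
f(x)=p_0(s)^\top\xi_0+\sum_{j=1}^dx_j\,p_1(s)^\top\xi_j+\tilde f(x),
$$
where $x_j$ is the $j$th coordinate of $x$. The variables $\xi_0\sim\mathcal N(0,I_2)$, $\xi_j\sim\mathcal N(0,\lambda_jI_2)$ and $\tilde f$ are independent, and $\tilde f$ has kernel
$$
K(s,s',\rho)=\tilde\kappa_0(s,s')+\rho\,\tilde\kappa_1(s,s')+\sum_{k\ge2}\kappa_k(s+s')\rho^k .
$$

Reveal all the $\xi_j$, together with the vector $Z$ of all $y_a$ and all $x_e^\top g_a$ for $e\in N(a)$. The reduced observations are functions of $Z$. Given the $\xi_j$, let $Z$ have mean $\bar Z$ and covariance $\Sigma$. The Fisher information for $\lambda_j$ in the enlarged data is
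$$
J_j=\lambda_j^{-2}+\mathbb E\big[\partial_j\bar Z^\top\Sigma^{-1}\partial_j\bar Z\big]+\tfrac12\big\|\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}\big\|_F^2 . \tag{2}
$$

For any kernel of the form $K(s,s',\rho)$, the derivatives along $u$ at $x$ and along $u'$ at $x'$ are
$$
\begin{aligned}
\partial_uK&=2[u,x]K_s+[u,x']K_\rho,\\
\partial_u\partial_{u'}K&=4[u,x][u',x']K_{ss'}+2[u,x][u',x]K_{s\rho}+2[u,x'][u',x']K_{s'\rho}\\
&\quad+[u,x'][u',x]K_{\rho\rho}+[u,u']K_\rho .
\end{aligned} \tag{3}
$$
For distinct inputs and large $d$, the arguments lie in the box $|s-\lambda_0|,|s'-\lambda_0|,|\rho|\le\lambda_0/4$. On this box $s+s'-2\rho\ge\lambda_0$, so $K$ is smooth.

*Step 2: $\Sigma\succeq cI$.* Keep only the terms $k=12,13$ of $K$, and consider the resulting covariance of values and full gradients at all inputs.

At one input $x$, a derivative along $u$ with $[u,x]=0$ has variance at least $c[u,u]$. By (3), it is uncorrelated with the value and with the derivative along $x$. A combination of those two variables, with coefficients $(b_1,b_2)\ne0$, has variance
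$$
\sum_{k=12}^{13}\int\big(b_1+b_2(k-2ts)\big)^2\frac{(2ts)^k}{k!}e^{-2ts}\nu(dt)>0 .
$$
By compactness in $s$, the diagonal blocks are $\succeq c_0I$, with $c_0$ independent of $d$ and $\delta$.

By (3), the block for $a\ne b$ has operator norm at most $C|[x_a,x_b]|^{10}$. Write $[x_a,x_b]=\lambda_0x_a^\top x_b+v^\top x_b$, where $v=(\Lambda-\lambda_0I)x_a$ has norm at most $\delta$. The Gram matrix of the tensors $x_b^{\otimes5}$ has norm at most $1+n\mu^5\le2$. Hence
$$
\sum_b(v^\top x_b)^{10}=\sum_b\langle v^{\otimes5},x_b^{\otimes5}\rangle^2\le2\delta^{10}.
$$
The off-diagonal norms in each block row thus sum to at most $C(n\mu^{10}+\delta^{10})$. This is at most $c_0/2$ for small $\delta$ and large $d$.

Restoring the other kernel terms and the noise only increases the covariance. The Gram bound for the sets $N(a)$ now gives $\Sigma\succeq c_0I/4$.

*Step 3: sensitivity.* Consider an entry of $\Sigma$ for the inputs $x,x'$ and directions $u,u'$. For a function value, set the unused direction equal to its input. Put
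$$
\Delta^2=(s-\lambda_0)^2+(s'-\lambda_0)^2+[x,x']^2+[u,x']^2+[u',x]^2+[u,u']^2 .
$$
On the box above, $K,K_s,K_{s'},K_{ss'}$ are $O(\Delta^2)$. The derivatives $K_\rho,K_{s\rho},K_{s'\rho}$ are $O(\Delta)$, and $K_{\rho\rho}=O(1)$.

For distinct inputs, (3) therefore expresses the entry as a smooth function of eight brackets that vanishes to second order where $\Delta=0$. By Taylor's theorem, its gradient in these brackets is $O(\Delta)$.

For $x=x'$, the entry is $1+\sigma_y^2$, $0$, or $\tau[u,u']$, minus a smooth function of the brackets. Its gradient is bounded. Since $\Delta\ge[x,x]\ge c$, the gradient is again $O(\Delta)$.

For any two inputs, (1) gives $\sum_j(\partial_j[x_a,x_b])^2=\sum_jx_{aj}^2x_{bj}^2\le C/d$. Each coordinate of $Z$ involves inputs from a single set $\bar c(i)$, and each such set accounts for boundedly many coordinates. Summing over pairs of these sets gives
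$$
\sum_j\|\partial_j\Sigma\|_F^2\le\frac Cd\Big(\sum_{a,b}w_aw_b[x_a,x_b]^2+n\sum_aw_a\big([x_a,x_a]-\lambda_0\big)^2\Big).
$$
The first sum equals $\|\Lambda^{1/2}(\sum_aw_ax_ax_a^\top)\Lambda^{1/2}\|_F^2$. It is at most $C\Phi_2(w)\le C(n^2/d+d^2)$. By (1), the second term in the parentheses has prior mean at most $Cn^2/d$.

Each of the $O(n)$ entries of $\bar Z$ depends on $\lambda$ through at most two brackets. Its derivatives in those brackets have bounded second moments. Therefore $\sum_j\mathbb E\|\partial_j\bar Z\|^2\le Cn/d$. Substituting in (2) and using Step 2,
$$
\frac1d\sum_j\mathbb EJ_j\le C\Big(1+\frac{n^2}{d^3}\Big).
$$
The information for $\vartheta_j$ is at most $2(J_{2j-1}+J_{2j})$. Apply (T5) to each $\vartheta_j$ conditionally on the others, and then apply Jensen's inequality. The Bayes error is at least $c/(1+n^2/d^3)$, which proves the lower bound.

**Upper bound.** Here subscripts on $x,x'$ denote coordinates of two independent uniform inputs. Fix $j$, and for $k\ne j$ let $M_k=\mathbb E_x[f(x)x_jx_k]$. These variables are jointly Gaussian. Changing the sign of coordinate $k$ shows that they are uncorrelated, hence independent.

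With $r=[x-x',x-x']$, we have $\mathbb EM_k^2=\mathbb E[\kappa(r)x_jx_j'x_kx_k']$. Average over the signs of $x_j$ and $x_k$, and apply the mean value theorem to the resulting second difference. This gives
$$
\mathbb EM_k^2=4\lambda_j\lambda_k\,\mathbb E\big[(x_jx_j'x_kx_k')^2\kappa''(r^*)\big],
$$
where $r^*$ lies in the convex hull of the four values of $r$.

Spherical moments give $\|r^*-2\lambda_0\|_{L^2}\le Cd^{-1/2}$. Also $|\kappa''(r)-\kappa''(2\lambda_0)|\le C|r-2\lambda_0|$ for all $r\ge0$, since $\kappa''$ is bounded and is smooth near $2\lambda_0$. By Cauchy–Schwarz,
$$
\mathbb EM_k^2=4\lambda_j\lambda_k\kappa''(2\lambda_0)\,d^{-4}\big(1+O(d^{-1/2})\big).
$$
Thus $\mathbb E[T_j\mid f]=d^3\sum_{k\ne j}M_k^2$ has mean $4\lambda_0\kappa''(2\lambda_0)\lambda_j+O(d^{-1/2})$ and variance $O(1/d)$.

Given $f$, the variable $T_j$ is a U-statistic. Hoeffding's variance formula and Gaussian fourth moments give
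$$
\begin{aligned}
\mathbb E\operatorname{Var}(T_j\mid f)&\le\frac{Cd^6}{n}\,\mathbb E\Big(y\,x_j\sum_{k\ne j}x_kM_k\Big)^2+\frac{Cd^6}{n^2}\,\mathbb E\Big(yy'x_jx_j'\sum_{k\ne j}x_kx_k'\Big)^2\\
&\le\frac{Cd^6}{n}\,d^{-5}+\frac{Cd^6}{n^2}\,d^{-3}.
\end{aligned}
$$
The expected error is therefore $O(1/d+d/n+d^3/n^2)$, which is $O(d^3/n^2)$ for $n\le d^2$. Projection onto the convex set $\Theta$ does not increase the error and bounds it by a constant. ∎

### A.4 Proof of Proposition 1

Given the inputs, $g_{aj}$ has variance $\tau\lambda_j$. For $a\neq b$ and $r=[x_a-x_b,x_a-x_b]$,
$$
\operatorname{Cov}(g_{aj},g_{bj})=-2\lambda_j\kappa'(r)-4\lambda_j^2\kappa''(r)(x_{aj}-x_{bj})^2 .
$$
This is within $Cd^{-1/2}$ of $-2\lambda_j\kappa'(2\lambda_0)$, in $L^2$ over the inputs. The $k$ differences therefore have conditional covariance $2\lambda_j(\tau+2\kappa'(2\lambda_0))I_k$, up to entrywise $L^2$ errors $O(d^{-1/2})$. The constant is positive because $\kappa'$ is strictly increasing.

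The conditional mean of $\hat\lambda_j$ thus has mean squared error $O(1/d)$. By Isserlis' formula, its expected conditional variance is $O(1/k+1/d)$. ∎

### A.5 Proof of Lemma 1

The quantities $\alpha,\gamma_0,\gamma_1$ are real analytic in $\lambda_0>0$. It suffices to show that all three are positive for large $\lambda_0$. Then each of the countably many functions in the definition of nondegeneracy has only isolated zeros.

Write $\lambda$ for $\lambda_0$. Put $t=e^{-\lambda}$ for the SE kernel and $t=e^{-\sqrt{10\lambda}}$ for the Matérn kernel. Let $\tilde O(t^k)$ denote a bound of $t^k$ times a fixed power of $\lambda$. For the Matérn kernel,
$$
\kappa'(r)=-\tfrac56(1+\sqrt{5r})e^{-\sqrt{5r}},\qquad\kappa''(r)=\tfrac{25}{12}e^{-\sqrt{5r}}.
$$
Both kernels satisfy $\kappa'<0<\kappa'+r\kappa''$ and $\kappa''\le C|\kappa'|$ for large $r$. Both also satisfy $\kappa(2\lambda)\ge t/2$ and $|\kappa'(2\lambda)|\ge t/2$.

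Let $v_0=1+\sigma_y^2$, $e_a=x_a-x_0$ and $r_a=e_a^\top\Lambda e_a$. Group the conditioning variables by input. The diagonal covariance blocks are $\operatorname{diag}(v_0,\tau H)$, where $H=(e_a^\top\Lambda e_b)_{a,b}$. At $\Lambda=\lambda I$, all covariances between different inputs, and their derivatives in $\Lambda$, are $\tilde O(t)$.

A Neumann series gives the conditional mean and variance of $y_0$ as
$$
\begin{aligned}
\hat y&=\sum_{a=1}^m\Big(\frac{\kappa(r_a)}{v_0}y_a+\frac{2\kappa'(r_a)}{\tau}e_a^\top g_a\Big)+\tilde O(t^2),\\
v&=v_0-\sum_{a=1}^m\Big(\frac{\kappa(r_a)^2}{v_0}+\frac{4r_a\kappa'(r_a)^2}{\tau}\Big)+\tilde O(t^3).
\end{aligned}
$$
The remainder bounds refer to coefficients, and they also hold after one differentiation in $\Lambda$.

Let $u_1$ be the coefficient of $y_1$ in $\hat y$. In the log factor, $y_0^2$ has coefficient $-1/(2v)$ and $y_1^2$ has coefficient $-u_1^2/(2v)$. The constant $\gamma_a$ is $\sqrt2\sigma_y^2$ times the derivative of the corresponding coefficient in the direction $x_ax_a^\top$.

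The direction $x_0x_0^\top$ increases every $r_a$ at unit rate, and the direction $x_1x_1^\top$ increases $r_1$ at unit rate. Since $r\kappa'(r)^2$ decreases for large $r$,
$$
\gamma_0,\gamma_1\ \ge\ \sqrt2\,\sigma_y^2\,\kappa(2\lambda)|\kappa'(2\lambda)|/v_0^3-\tilde O(t^3)\ >\ 0 .
$$

For $\alpha$, differentiate the Gaussian log density to obtain
$$
\begin{aligned}
S_*&=\frac{y_0-\hat y}{v}\nabla_\Lambda\hat y+\frac{(y_0-\hat y)^2-v}{2v^2}\nabla_\Lambda v\\
&=\frac{y_0}{v_0}\sum_a\Big(\frac{\kappa'(2\lambda)}{v_0}y_a+\frac{2\kappa''(2\lambda)}{\tau}e_a^\top g_a\Big)e_ae_a^\top+\tilde O(t^2).
\end{aligned}
$$
We have $\operatorname{Cov}(\beta,f(x))=-2\lambda\kappa'(\lambda\|x\|^2)x$. The covariances of $e_a^\top\beta$ with $y_0$, $y_a$ and $e_a^\top g_a$ are therefore
$$
2\lambda\kappa'(\lambda),\qquad-2\lambda\kappa'(\lambda),\qquad-4\lambda\big(\kappa'(\lambda)+\lambda\kappa''(\lambda)\big).
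$$
All other covariances of $e_a^\top\beta$ with the data are $\kappa'(\lambda)\tilde O(1)$. Since $\mathbb ES_*=0$, Isserlis' formula gives
$$
\alpha=\frac{8m\lambda^2}{v_0}\Big(\frac{\kappa'(\lambda)^2|\kappa'(2\lambda)|}{v_0}+\frac{4|\kappa'(\lambda)|\,\kappa''(2\lambda)\big(\kappa'(\lambda)+\lambda\kappa''(\lambda)\big)}{\tau}\Big)+\kappa'(\lambda)^2\,\tilde O(t^2).
$$
Both main terms are positive for large $\lambda$, and the first dominates the remainder. ∎

### A.6 Score, Curvature, and Random Axes

From now on the truth is isotropic, $\sigma_y^2>0$, and the model is nondegenerate. Index the inputs in the order of the scheme. Condition on inputs satisfying (1) and Lemma 2.

Symmetric matrices carry the Frobenius inner product, and $M^\circ=M-d^{-1}(\operatorname{tr}M)I$. Let $z_i=(y_i,y_{c(i)},q_i)$. Write $S=\nabla\mathcal L(\lambda_0I)=\sum_iS_i$, where $S_i$ is the score of factor $i$. As the score of a conditional density, each $S_i$ has mean zero.

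For $\lambda_-I\preceq\Lambda\preceq\lambda_+I$, (1) gives $cI\preceq H_i\preceq CI$. On this compact set, the covariance of $z_i$ is smooth in $H_i$. It is positive definite because the kernel has a positive spectral density. Hence each log factor is a quadratic polynomial in $z_i$ whose coefficients have bounded derivatives in $H_i$.

Put $\omega_i=1+\|z_i\|^2$, and define the positive semidefinite operator $\mathcal B$ by
$$
\|M\|_{\mathcal B}^2:=\langle M,\mathcal BM\rangle=\sum_i\omega_i\|D_i^\top MD_i\|_F^2 .
$$
For $\Lambda$ in the range above, integrating the Hessian and applying Cauchy–Schwarz gives
$$
\big|\langle\nabla\mathcal L(\Lambda)-S,\,M\rangle\big|\le C\,\|\Lambda-\lambda_0I\|_{\mathcal B}\,\|M\|_{\mathcal B}. \tag{4}
$$
We have $\operatorname{tr}\mathcal B\le\sum_i\omega_i\|D_i\|_F^4$ and $\|\mathcal B\|_F^2\le\sum_{i,i'}\omega_i\omega_{i'}\|D_i^\top D_{i'}\|_F^4$. The $\omega_i$ have bounded second moments, so
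$$
\mathbb E\operatorname{tr}\mathcal B\le Cn,\qquad\mathbb E\|\mathcal B\|_F^2\le C\Phi_4(w)\le C\big(n^2/d^2+\|w\|_2^2\big). \tag{5}
$$

**Lemma 4 (Size of the score).**

(a) *The ratio $(n/d+\|w\|_2)/\|S^\circ\|_F$ is bounded in probability.*

(b) *Let $n\le d^2$, and let $\mathcal V$ be a space of symmetric matrices determined by the inputs, with $\dim\mathcal V\le2n^{1/4}$. Then $\sqrt n/\operatorname{dist}(S,\mathcal V)$ is bounded in probability.*

*Proof.* The squared distance from $S$ to a fixed subspace is a Gaussian polynomial of degree at most four. By (T4), it suffices to bound its mean from below.

Each expectation involving a single factor below is a continuous function of the Gram matrix of its inputs. By (1), these matrices tend uniformly to the identity. Thus $\mathbb E[\beta^\top S_i\beta]=\alpha+o(1)$ for $i>m$, and the first $m$ terms are bounded.

The part of $\beta$ orthogonal to the inputs of factor $i$ is independent of $z_i$. Hence $\mathbb E[\|\beta\|^2\operatorname{tr}S_i]=O(1)$, and so $\mathbb E[\beta^\top S^\circ\beta]=n(\alpha+o(1))$. Since $\mathbb E\|\beta\|^4\le Cd^2$, Cauchy–Schwarz gives
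$$
\mathbb E\|S^\circ\|_F^2\ge cn^2/d^2. \tag{6}
$$

Next let $A_a=\mathbb E[\zeta_aS]$. Only the $w_a$ factors containing $a$ contribute, so $\|A_a\|_F\le Cw_a$. For $a>m$,
$$
x_a^\top A_ax_a=\gamma_0+(w_a-1)\gamma_1+o(1)\,w_a .
$$
By nondegeneracy, this has absolute value at least $cw_a$. For $a\le m$, there is an additional bounded error from the shorter factors.

Let $P$ be the orthogonal projection onto a subspace $\mathcal V$. Testing $A_a-PA_a$ against the unit matrix $x_ax_a^\top$ gives
$$
\operatorname{dist}(A_a,\mathcal V)\ge w_a\big(c-C\|P(x_ax_a^\top)\|_F\big)-C\,\mathbf 1\{a\le m\}.
$$
The $\zeta_a$ are orthonormal, so Bessel's inequality gives $\mathbb E\operatorname{dist}(S,\mathcal V)^2\ge\sum_a\operatorname{dist}(A_a,\mathcal V)^2$.

For (a), take $\mathcal V=\mathbb RI$. Then $\|P(x_ax_a^\top)\|_F=d^{-1/2}$, and so $\mathbb E\|S^\circ\|_F^2\ge c\|w\|_2^2-C$. Combine this with (6) and $\|w\|_2^2\ge n\to\infty$.

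For (b), the Gram matrix of the $x_ax_a^\top$ has norm at most $1+n\mu^2$. Hence
$$
\sum_a\|P(x_ax_a^\top)\|_F^2\le(1+n\mu^2)\dim\mathcal V=o(n).
$$
All but $o(n)$ indices therefore have $\operatorname{dist}(A_a,\mathcal V)\ge c$, which gives $\mathbb E\operatorname{dist}(S,\mathcal V)^2\ge cn$. ∎

We now pass from symmetric matrices to diagonal ones. Let $O$ be an independent Haar matrix in $SO(d)$, with columns $o_j$. Replace each $(x_a,y_a,g_a)$ by $(O^\top x_a,y_a,O^\top g_a)$. This preserves the joint law of the inputs and observations, and it changes neither the scheme nor any $z_i$. It therefore suffices to prove Theorems 2 and 3 for the objective $\lambda\mapsto\mathcal L(O\operatorname{diag}(\lambda)O^\top)$.

For $v\in\mathbb R^d$ with average $\bar v$, and for $\theta\in(0,1)$, define
$$
V(v)=O\operatorname{diag}(v-\bar v\mathbf 1)O^\top,\qquad\phi_\theta(M)=\min_{|J|\ge\theta d}\ \min_{t\in\mathbb R}\ \sum_{j\in J}|o_j^\top Mo_j-t| .
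$$
The triangle inequality and $\ell_1$–$\ell_\infty$ duality give
$$
|\phi_\theta(M+R)-\phi_\theta(M)|\le\sum_j|o_j^\top R^\circ o_j|=\max_{\|v\|_\infty\le1}\langle R,V(v)\rangle. \tag{7}
$$
If $\hat\lambda$ is stationary and has at least $\theta d$ interior coordinates, then
$$
\phi_\theta(S+R)=0,\qquad\text{where } R=\nabla\mathcal L\big(\lambda_0I+V(\hat\lambda)\big)-S. \tag{8}
$$

**Lemma 5 (Random axes).** *Fix $\eta\in(0,1]$ and $\theta\in(0,1)$, and let $h(\eta)=\eta\log(2e/\eta)$. Each of the following holds with high probability over $O$.*

(a) *For a given positive semidefinite operator $\mathcal A$, every $v$ with $\|v\|_\infty\le1$ and $\|v\|_1\le\eta d$ satisfies*
$$
\|V(v)\|_{\mathcal A}^2\le Ch(\eta)\big(d^{-1}\operatorname{tr}\mathcal A+\|\mathcal A\|_{\mathrm{op}}\big),
$$
*where $C$ is an absolute constant.*

(b) *For a given subspace $\mathcal W$ of dimension $o(d)$, every $M\in\mathcal W$ satisfies $\phi_\theta(M)\ge c_\theta\|M^\circ\|_F$.*

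*Proof.* (a) Let $s=\lceil\eta d\rceil$. The admissible vectors lie in the convex hull of the vectors with $s$ entries equal to $\pm1$ and all others zero. For large $d$, there are at most $e^{2dh(\eta)}$ such vectors. Fix one of them.

Conjugation by $SO(d)$ acts irreducibly on the traceless symmetric matrices, a space of dimension at least $d^2/2$. By Schur's lemma, the second-moment operator of $V(v)$ is scalar on that space. Thus $\mathbb E\|V(v)\|_{\mathcal A}^2\le2s\operatorname{tr}\mathcal A/d^2$.

The map $O\mapsto\|V(v)\|_{\mathcal A}$ is $4\|\mathcal A\|_{\mathrm{op}}^{1/2}$-Lipschitz. Apply (T1) with deviation $C(h(\eta)\|\mathcal A\|_{\mathrm{op}})^{1/2}$, take a union bound, and use convexity.

(b) Since $\phi_\theta(M)=\phi_\theta(M^\circ)$, we may assume that $\mathcal W$ consists of traceless matrices. First fix one with $\|M\|_F=1$.

For $j\ne k$, the difference $o_j^\top Mo_j-o_k^\top Mo_k$ equals $2u^\top Mu'$ for the uniform orthonormal pair $u,u'=(o_j\pm o_k)/\sqrt2$. Generate this pair by Gram–Schmidt from independent standard Gaussian vectors $\xi,\xi'$. Then
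$$
|u^\top Mu'|\ge\frac{|Q|}{\|\xi\|^3\|\xi'\|},\qquad Q=\|\xi\|^2\,\xi^\top M\xi'-(\xi^\top\xi')\,\xi^\top M\xi .
$$
The polynomial $Q$ has degree four, and
$$
\mathbb EQ^2=\mathbb E\|\xi\|^6\Big(\frac1d-\frac2{d(d+2)}\Big)=d(d+4).
$$
By (T4), $\mathbb P\big(|o_j^\top Mo_j-o_k^\top Mo_k|\le t/d\big)\le Ct^{1/4}+o(1)$.

If $\phi_\theta(M)\le t$, then at least $\theta d/2$ of the numbers $o_j^\top Mo_j$ lie within $4t/(\theta d)$ of each other. By Markov's inequality applied to the number of such pairs, this has probability at most $1/2$ for small $t$. So $\mathbb E\phi_\theta(M)\ge4c_\theta$ for some $c_\theta\in(0,1)$.

Both $\phi_\theta(M)$ and $\sum_j|o_j^\top Mo_j|$ are $2$-Lipschitz in $O$, because
$$
\sum_j\big|(o_j-o_j')^\top M(o_j+o_j')\big|\le2\|O-O'\|_F .
$$
The second function has mean at most $\sqrt2$. By (T1), with probability at least $1-4e^{-cd}$, the first function is at least $2c_\theta$ and the second is at most $2$.

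These bounds hold simultaneously on a $(c_\theta/4)$-net of the unit sphere of $\mathcal W$, which can be chosen with $e^{o(d)}$ points. The second function is a seminorm in $M$, so it is at most $4\|M\|_F$ throughout $\mathcal W$. By (7), $\phi_\theta\ge c_\theta$ on the whole unit sphere. ∎

### A.7 Proof of Theorem 2

Put $\chi=\min\{\varepsilon/4,1/12\}$, so that $n/d\le n^{1/2-\chi}$. Define $\mathcal B_0$ like $\mathcal B$, with all $\omega_i$ replaced by one. Gaussian tail bounds give $\max_i\omega_i\le C\log n$ with high probability, and then $\mathcal B\preceq C(\log n)\mathcal B_0$.

The calculation in (5), together with Lemma 3, gives $\operatorname{tr}\mathcal B_0\le Cn$ and $\|\mathcal B_0\|_F^2\le n^{1+\chi}$ with high probability. Let $\Pi$ project onto the eigenvectors of $\mathcal B_0$ with eigenvalue above $n^{1/2-\chi}$. Its rank is at most $n^{3\chi}\le n^{1/4}$. Set
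$$
\mathcal B_1=\mathcal B_0(\mathrm{Id}-\Pi),\qquad\mathcal V=\operatorname{range}\Pi+\mathbb RI .
$$

Apply Lemma 5(a) with $\eta=1$ to $\mathcal B_0$ and to $\mathcal B_1$. By (4), uniformly over $\hat\lambda\in\Theta$ and $\|v\|_\infty\le1$, the matrix $R$ in (8) satisfies
$$
\begin{aligned}
\langle R-\Pi R,V(v)\rangle&=\langle R,(\mathrm{Id}-\Pi)V(v)\rangle\\
&\le C(\log n)\,\|V(\hat\lambda)\|_{\mathcal B_0}\|V(v)\|_{\mathcal B_1}\\
&\le C(\log n)\,n^{1/4+\chi/4}\,n^{1/4-\chi/2}.
\end{aligned}
$$

Suppose that some stationary point has at least $\theta d$ interior coordinates. Apply Lemma 5(b) to $\mathcal W=\mathcal V+\mathbb RS$, which is independent of $O$. Together with (7) and (8), it gives
$$
c_\theta\operatorname{dist}(S,\mathcal V)\le c_\theta\|(S+\Pi R)^\circ\|_F\le\phi_\theta(S+\Pi R)\le Cn^{1/2-\chi/4}\log n .
$$
By Lemma 4(b), this event has probability tending to zero.

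The statements about the error follow from the identity, valid on $\Theta$,
$$
\operatorname{err}(\lambda,\lambda_0\mathbf 1)=(\lambda_+-\lambda_0)(\lambda_0-\lambda_-)-\frac1d\sum_j(\lambda_+-\lambda_j)(\lambda_j-\lambda_-).
$$
The summands are nonnegative and bounded, and they vanish at the bounds. ∎

### A.8 Proof of Theorem 3

Suppose that a stationary point has error at most $\lambda_+^2\eta^2$. Then $v=(\hat\lambda-\lambda_0\mathbf 1)/\lambda_+$ satisfies $\|v\|_\infty\le1$ and $\|v\|_1\le\eta d$. For small $\eta$, at least half the coordinates of $\hat\lambda$ are interior.

Apply Lemma 5(b) with $\mathcal W=\mathbb RS$ and $\theta=1/2$. Apply Lemma 5(a) to $\mathcal B$, once with $\eta$ and once with $1$. Outside an event of vanishing probability, (4), (7) and (8) give
$$
c\,\|S^\circ\|_F\le\phi_{1/2}(S)\le\max_{\|v'\|_\infty\le1}\langle R,V(v')\rangle\le C\sqrt{h(\eta)}\,\big(d^{-1}\operatorname{tr}\mathcal B+\|\mathcal B\|_F\big),
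$$
with constants independent of $\eta$. Such a stationary point therefore forces
$$
\frac{d^{-1}\operatorname{tr}\mathcal B+\|\mathcal B\|_F}{\|S^\circ\|_F}\ \ge\ \frac{c}{\sqrt{h(\eta)}} .
$$
The left side does not depend on $\eta$, and it is bounded in probability by (5) and Lemma 4(a). The right side tends to infinity as $\eta\downarrow0$. Letting $d\to\infty$ and then $\eta\downarrow0$ proves the theorem. ∎
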